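# Lower Bounds for Adaptive Belief Propagation and Tree-Reweighted Inference at Treewidth Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The cluster tree of Sümer, Acar, Ihler and Mettu supports updates and exact marginal queries in $O(\log n)$ time on graphical models of bounded treewidth and domain size. Its authors ask whether it extends to iterative approximate inference. We show that no data structure achieves this bound for loopy belief propagation, the linear programming relaxation of MAP inference, or tree-reweighted inference, even at treewidth two.

On a real RAM without the floor function, and with unlimited preprocessing, changing one factor and then estimating one belief to constant accuracy takes $\Omega(n)$ operations. This holds for binary Bayesian networks on which belief propagation has a unique fixed point and can be rerun in $O(n)$ operations. The same lower bound holds for the linear program with three states per variable, and for tree-reweighted marginals with exponentially large log-potentials.

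For updates of $O(\log n)$ bits, we prove super-logarithmic lower bounds on the deterministic worst-case cell-probe complexity of maintaining the beliefs, or the optimal value of either relaxation. We also show that belief propagation at treewidth two simulates arbitrary Boolean circuits, with observations as inputs. All of the lower bounds are unconditional.

## 1. Introduction

A graphical model is often solved many times with only small changes between runs. Adaptive inference seeks to reuse the earlier work. For exact inference this is possible: Sümer et al. (2011) organize a model with $n$ variables, domain size $d$ and an elimination tree of width $w$ into a balanced *cluster tree*. A factor can then be replaced in $O(d^{3w}\log n)$ time, and a marginal computed in $O(d^{2w}\log n)$ time.

They close by asking whether the data structure extends to approximate inference. They expect methods based on approximate elimination to fit. They suggest that iterative methods, namely belief propagation (Yedidia et al., 2005) and its tree-reweighted relatives (Wainwright et al., 2005a,b), may be harder because many messages change in each iteration.

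The number of changed messages does not decide the question. In a Markov chain, a change at one end alters linearly many messages, and the cluster tree avoids computing nearly all of them. One might therefore hope for logarithmic time at least on graphs of small width, where the exact problem is already solved.

In this paper we show that this hope fails at treewidth two. The reason can be seen on a chain of small loops. An exact message that leaves a segment of the chain is a linear function of the message that enters it, so the segment is summarized by a small matrix. Belief propagation treats the two sides of a loop as independent, which makes this function nonlinear. We use the nonlinearity first to fold an interval onto itself exponentially many times, and then to run a program on the digits of a single message. In the relaxations, a frustrated triangle does the folding.

### 1.1 Related Work

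Logarithmic-time updates for exact inference on trees are due to Delcher et al. (1995). For approximate inference, Komodakis et al. (2008) restart an iterative solver from its previous state, and Nath and Domingos (2010) confine belief propagation to a region around the change. Ihler et al. (2005) give conditions under which perturbations of messages decay. Feng et al. (2021) maintain samples under a Dobrushin-type condition. We know of no earlier lower bound that separates adaptive belief propagation, or its convex relatives, from adaptive exact inference on the same models.

Lower bounds for dynamic problems often rest on fine-grained hypotheses, several of which have recently been refuted (Alman and Vassilevska Williams, 2026; Bringmann and Gorbachev, 2026). We use two unconditional tools. One is the counting of sign changes in algebraic computation trees (Ben-Or, 1983). The other is reduction from dynamic range counting, whose cell-probe complexity was bounded by Larsen (2012) and by Larsen et al. (2018). Completeness for incremental computation was developed by Miltersen et al. (1994).

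Our constructions borrow several ideas. Amplifying probabilities with small circuits goes back to Moore and Shannon (1956) and Valiant (1984). Telgarsky (2016) used repeated folding to prove lower bounds for neural networks. Karloff and Ruzzo (1989) stored the wires of a circuit in the digits of one number. Průša and Werner (2015) showed that local polytopes with three states encode general linear programs, without a bound on treewidth. The linear program that we encode is a Klee–Minty-type system with an exponentially large shadow (Gärtner et al., 2013). Its objective comes from the sawtooth expansion of a parabola (Yarotsky, 2017; Beach et al., 2022).

### 1.2 Contributions

Every model below has treewidth two, so exact inference takes $O(\log n)$ operations per update or query. Preprocessing is unlimited in all of the lower bounds.

| Quantity maintained | Real RAM without floor (randomized, amortized) | Cell probe, $O(\log n)$-bit cells (deterministic, worst case) |
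|---|---|---|
| Belief propagation, binary variables | $\Theta(n)$ for a belief (Theorem 4) | $\tilde\Omega(\log^{3/2}n)$ for a belief (Corollary 6) |
| Linear program, three states | $\Omega(n)$ for a pseudo-marginal or the exact value (Theorem 8) | $\Omega((\log n/\log\log n)^2)$ for the value (Theorem 9) |
| Tree-reweighted problem, three states | $\Omega(n)$ for a pseudo-marginal, with log-potentials of size $2^{O(n)}$ (Theorem 8) | $\Omega((\log n/\log\log n)^2)$ for the value (Theorem 9) |

Each entry bounds the cost of an update plus a query, and $\tilde\Omega$ hides powers of $\log\log n$. Constant additive error is allowed except where the table says "exact". The linear bounds use high-precision real parameters. The cell-probe bounds use only observations, or polynomially bounded integer log-potentials.

Theorem 5 compiles any Boolean circuit of size $S$ into a network with $O(S^2)$ variables whose beliefs approximate the gate values. Polylogarithmic adaptive belief propagation on a word RAM, with polynomial preprocessing, would therefore give polylogarithmic updates for every polynomial-time Boolean function.

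The treewidth cannot be lowered, since all three methods are exact on forests. Our bounds concern the outputs that these methods define. The true marginals of our models are easy to maintain.

### 1.3 Outline

Section 2 defines the methods and the models of computation. Section 3 proves the linear bound for belief propagation, and Section 4 treats changes to observations. Section 5 treats the two relaxations. Section 6 lists open questions.

## 2. Background

The treewidth of a model is that of the graph in which two variables are adjacent when they share a factor. A tree decomposition gives an elimination tree of the same width once constant dummy factors are added. We use the fact that gluing two graphs of treewidth at most two along a vertex or an edge preserves this bound. An *update* replaces the table of one factor. The graph never changes.

### 2.1 Belief Propagation in Bayesian Networks

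A *network* is a Bayesian network on binary variables, with one factor $f_v(x_v\mid x_{\mathrm{pa}(v)})$ per variable. To observe a root, we replace its prior by a point mass. There is no other evidence.

Belief propagation (BP) updates normalized messages on the factor graph by

$$\nu_{v\to f}\propto\prod_{g\ni v,\ g\ne f}\nu_{g\to v},\qquad \nu_{f\to v}(x_v)\propto\sum_{x_{f\setminus v}}f(x_f)\prod_{u\in f\setminus v}\nu_{u\to f}(x_u).$$

The *belief* $b_v$ is the mass at $1$ of the normalized product of the messages entering $v$. The next fact is standard (see Pearl, 1988).

**Lemma 1** *On a network, BP has exactly one fixed point. It reaches this point after finitely many steps from any positive initialization, under any schedule that updates every message infinitely often. The belief $b_v$ is the expectation of $f_v(1\mid x_{\mathrm{pa}(v)})$ when the parents $u$ are independent with means $b_u$.*

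**Proof** Call a message *upward* if it goes from $v$ to $f_v$, or from $f_v$ to a parent of $v$. Upward messages stay positive, so all normalizations are defined.

If $\nu_{v\to f_v}$ is uniform, then so is the next message from $f_v$ to each parent, because $f_v$ sums to one over $x_v$. Moreover, $\nu_{v\to f_v}$ is the product of the upward messages from the factors of the children of $v$. By induction in reverse topological order, all upward messages become uniform and remain so.

The remaining messages then settle in topological order to the stated values. The same two inductions determine every fixed point. ∎

On networks of bounded degree, the fixed point can thus be computed from scratch in $O(n)$ arithmetic operations.

### 2.2 Relaxations over the Local Polytope

Consider a pairwise model on a graph $(V,E)$ with log-potentials $\theta$. Its *local polytope* $\mathcal L$ consists of distributions $\mu_v$ on the vertices and $\mu_{uv}$ on the edges, such that $\mu_{uv}$ has marginals $\mu_u$ and $\mu_v$. These distributions are called *pseudo-marginals*.

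The *linear program* (LP) maximizes $\langle\theta,\mu\rangle$ over $\mathcal L$. Its value is the best tree-reweighted upper bound on the MAP value (Wainwright et al., 2005b). The *tree-reweighted problem* (TRW) maximizes

$$\langle\theta,\mu\rangle+\sum_{v\in V}H(\mu_v)-\sum_{uv\in E}\rho_{uv}I(\mu_{uv})\tag{1}$$

over $\mathcal L$, where $H$ is entropy, $I$ is mutual information, and the $\rho_{uv}$ are edge appearance probabilities (Wainwright et al., 2005a). Our results hold for every choice of $\rho_{uv}\in[0,1]$. We only use that, with at most three states, the last two terms of (1) total between $-|E|\ln3$ and $|V|\ln3$.

### 2.3 Models of Computation

The bounds of Sümer et al. count arithmetic operations. Our *real RAM* accordingly charges one unit for $+,-,\times,\div$ or a comparison of reals. Discrete computation is free, but it can inspect a real only through comparisons. In particular, there is no floor function. Preprocessing may leave arbitrary real constants in memory.

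**Lemma 2** *Let $s_0<\dots<s_{K-1}$ be reals, with $K$ even. Suppose that a randomized real RAM, started from a fixed memory state with input $s_j$, outputs $j\bmod2$ with probability at least $2/3$. Then its expected cost $\tau$, for uniformly random $j$, is at least $\frac1{12}\log_4(K/24)$.*

**Proof** Stop the algorithm after $t=\lfloor12\tau\rfloor$ operations. By Markov's inequality, its error probability is now at most $1/3+1/12=5/12$. Fix its random choices so that it errs on at most $5K/12$ inputs.

The resulting decision tree has fewer than $2^t$ comparisons. Each tests the sign of a ratio of polynomials in the input, both of degree at most $2^t$. The nonzero numerators and denominators have at most $2\cdot4^t$ real roots in total.

The $K/2$ intervals $[s_{2i},s_{2i+1}]$ are disjoint. If one of them contains no such root, its endpoints follow the same path, and one endpoint is answered wrongly. Hence $K/2-2\cdot4^t\le5K/12$, which gives $4^t\ge K/24$. ∎

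The lemma holds from every memory state. Drawing $j$ afresh in each round therefore gives the same bound on the expected amortized cost of an arbitrarily long sequence of rounds.

The *cell-probe model* charges only for accesses to memory cells, which have $\Theta(\log n)$ bits. Its lower bounds apply to the word RAM with any instruction set. In *dominance counting*, weighted points are inserted into an $N\times N$ grid, and a query $(a,b)$ asks for the total weight of the points $(i,j)$ with $i\le a$ and $j\le b$. We use two results about $N$ insertions into a deterministic structure with $\Theta(\log N)$-bit cells and polylogarithmic worst-case update time.

* **(R1)** With $\Theta(\log N)$-bit integer weights, queries need $\Omega((\log N/\log\log N)^2)$ probes (Larsen, 2012).
* **(R2)** With unit weights, even the parity of the answer needs $\tilde\Omega(\log^{3/2}N)$ probes (Larsen et al., 2018).

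In our reductions the initial model depends only on $N$. Its preprocessed memory can be built into a cell-probe algorithm, so preprocessing time plays no role.

## 3. Maintaining Beliefs Under Parameter Changes

We build a network of constant size whose action on beliefs folds the unit interval, and then repeat it along a chain.

### 3.1 Gadgets and Amplification

A *gadget* is a network with an input root and a distinct output variable, whose graph has treewidth at most two even after an edge joining input and output is added. By Lemma 1, it defines a polynomial map from the input belief $p$ to the output belief. We build gadgets by three rules, in which all $\alpha$'s lie in $[0,1]$.

1. A single child of the input gives the affine map $p\mapsto(1-p)\alpha_0+p\alpha_1$.
2. Identifying the output of one gadget with the input of another composes their maps.
3. Given a gadget with map $g$, add a new output whose parents are the input and the old output. Let it equal $1$ with probability $\alpha_{ij}$ when these parents equal $i$ and $j$. The new map is $[\alpha_{00},\alpha_{01},\alpha_{10},\alpha_{11}](p,g(p))$, where the brackets denote bilinear interpolation of the four values.

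Rules 2 and 3 glue the given gadgets to a triangle along their input–output edges, so they produce gadgets.

Rule 1 gives the identity, and rule 3 then gives $[0,1,1,1](p,p)=2p-p^2$. One more application gives the *amplifier*

$$A(p)=[0,\tfrac13,0,1](p,\,2p-p^2)=p+\tfrac13p(1-p)(2p-1).$$

**Lemma 3** *For $0<\gamma,\xi<1/2$ there is $r=O(\log(1/\gamma)+\log(1/\xi))$ such that the $r$-fold composition satisfies $A^r(p)\le\xi$ for $p\le\frac12-\gamma$, and $A^r(p)\ge1-\xi$ for $p\ge\frac12+\gamma$.*

**Proof** In the coordinate $z=2p-1$, the map is $z\mapsto z(1+(1-z^2)/6)$. It is odd, so take $z>0$. While $z\le1/2$, each step multiplies $z$ by at least $9/8$. Once $z\ge1/2$, each step multiplies $1-z$ by $1-z(1+z)/6$, which lies in $[2/3,7/8]$. ∎

### 3.2 Folding the Unit Interval

Fix $0<\varepsilon\le1/10$, and let $B=[0,\frac1{10}]\cup[\frac9{10},1]$. The gadget

$$U(p)=[\tfrac13,1,1,\tfrac13](p,p)=\tfrac13+\tfrac43p(1-p)$$

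satisfies $U<0.46$ on $B$ and $U(1/2)=2/3$. By Lemma 3, for some constant $r$ the map $A^r\circ U$ is at most $\varepsilon/2$ on $B$ and at least $1-\varepsilon/2$ at $1/2$.

Now replace each conditional probability $\alpha$ in this gadget by $\eta+(1-2\eta)\alpha$. The resulting map is jointly continuous in $\eta$ and $p$. For a small rational $\eta>0$ we therefore obtain a gadget $F$ with strictly positive tables such that

$$F(p)\le\varepsilon\quad(p\in B),\qquad F(1/2)\ge1-\varepsilon.\tag{2}$$

**Theorem 4** *For every fixed $0<\varepsilon\le1/10$ there are arbitrarily large networks with $n$ variables, treewidth two and bounded degree, whose table entries are bounded below by a positive constant, with the following property. On a real RAM, updating the prior of one fixed root and then estimating one fixed belief to within less than $1/2-\varepsilon$ takes $\Omega(n)$ operations. This holds for the expected amortized cost of algorithms that succeed with probability $2/3$, after any preprocessing. Recomputation from scratch takes $O(n)$ operations.*

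**Proof** Feed a root with prior $(1-s,s)$ into $m$ copies of $F$ in series, so that $n=\Theta(m)$. The final belief is $F^m(s)$.

We claim that for every $m\ge1$ there are points $s_0<\dots<s_{2^m}$ in $[\frac1{10},\frac9{10}]$ such that $F^m(s_j)\le\varepsilon$ for even $j$ and $F^m(s_j)\ge1-\varepsilon$ for odd $j$. For $m=1$, take $\frac1{10},\frac12,\frac9{10}$. Given the points for $m$, use continuity to insert between each consecutive pair a point at which $F^m=1/2$. By (2), $F^{m+1}$ is at most $\varepsilon$ at the old points and at least $1-\varepsilon$ at the new ones. This proves the claim.

Set the prior using $s=s_j$, query the final belief, and compare the answer with $1/2$. This computes $j\bmod2$, so Lemma 2 with $K=2^m$ gives the lower bound. The upper bound follows from Lemma 1. ∎

Restricting the size of an update does not help. For even $m$, some $2^{m/2}$ consecutive points $s_j$ lie in an interval of length $2^{-m/2}$, and Lemma 2 applies to them. The cost remains linear when each update moves the prior by only $2^{-\Omega(n)}$.

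## 4. Maintaining Beliefs Under Changes to Observations

The updates in Theorem 4 carry many significant digits. In this section an update changes one observed bit, and all tables come from a fixed finite set.

### 4.1 Evaluating a Circuit with One Accumulator

Consider a circuit with $S$ nodes, counting inputs. Its gates are two-input NAND gates, numbered $1,\dots,q$ in topological order. For each node $u$, let $\omega_u$ be the sum of $4^{q-k}$ over all wires from $u$ to a gate $k$.

The following program uses one integer $W$, initially $0$.

* For each input $u$: if its value is $1$, add $\omega_u$ to $W$.
* For $k=1,\dots,q$:
  * (a) if $W\ge2\cdot4^{q-k}$, subtract $2\cdot4^{q-k}$, and otherwise add $\omega_k$;
  * (b) if $W\ge4^{q-k}$, subtract $4^{q-k}$.

The program maintains an invariant on the base-four digits of $W$. Before stage $k$, the digit of weight $4^{q-l}$, for each $l\ge k$, counts the wires that enter gate $l$ from already processed nodes of value $1$. All higher digits are zero.

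These counts are at most two, so no carries occur. Test (a) therefore succeeds exactly when both inputs of gate $k$ are $1$, and $\omega_k$ is added exactly when gate $k$ has value $1$. Step (b) clears what remains of the digit, which restores the invariant.

The program has $L\le2S$ instructions. Each obtains a bit $y$, either as an input or as the outcome of a test $W\ge h$, and adds an integer constant $c_y$ to $W$. The numbers $W$, $h$ and $|c_y|$ all lie in $[0,4^q)$.

### 4.2 Storing the Accumulator in a Belief

We need affine maps with long coefficients. Let $\alpha_0,\alpha_1\in[0,1)$ have $\ell$ binary digits. Let $e_j(p)$ be the affine function whose values at $0$ and $1$ are the $j$th digits of $\alpha_0$ and $\alpha_1$. Put

$$g_{\ell+1}=0,\qquad g_j(p)=\tfrac12\bigl(e_j(p)+g_{j+1}(p)\bigr).$$

Each step is an instance of rule 3 with values in $\{0,\frac12,1\}$, and $g_1(p)=(1-p)\alpha_0+p\alpha_1$. Such a *dyadic affine map* thus costs $O(\ell)$ variables.

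**Theorem 5** *Fix $0<\varepsilon\le1/10$. From a circuit with $S$ nodes one can construct, in polynomial time, a network of treewidth at most two with $O(S^2)$ variables. Every probability $f_v(1\mid\cdot)$ lies in $\{0,\frac13,\frac12,1\}$. The network has a root for each input and a designated variable for each gate. For every observation of these roots, the belief of each designated variable is within $\varepsilon$ of the value of its gate.*

**Proof** Put $\lambda_t=2^{-t}4^{-q-1}$ and $\xi=\min(\varepsilon,\lambda_L/4)$. We construct register variables whose beliefs $p_0,\dots,p_L$ satisfy

$$\bigl|p_t-(\tfrac12+\lambda_tW_t)\bigr|\le\xi,\tag{3}$$

where $W_t$ is the accumulator after $t$ instructions. The first register is a root with $p_0=1/2$.

Given register $t$, we first produce a variable whose belief is within $\xi$ of the next instruction's bit $y$. For an input, use the observed root. For a test $W_t\ge h$, apply to the register the dyadic affine map

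$$p\mapsto\tfrac12+\tfrac12\bigl(p-\tfrac12-\lambda_t(h-\tfrac12)\bigr).$$

Its values at $0$ and $1$ lie in $(0,1)$ and have $O(S)$ digits. By (3), the result is at least $\frac12+\lambda_L/8$ if the test succeeds, and at most $\frac12-\lambda_L/8$ if it fails. By Lemma 3, $O(S)$ amplifiers bring it within $\xi$ of $y$.

Next apply the dyadic affine map with $\alpha_i=\frac12+\lambda_tc_i$ for $i=0,1$. The resulting belief $p'$ is within $\xi$ of $\alpha_y$. The new register has belief

$$p_{t+1}=[0,\tfrac12,\tfrac12,1](p_t,p')=\tfrac12(p_t+p').$$

Since $\lambda_{t+1}=\lambda_t/2$ and $W_{t+1}=W_t+c_y$, it satisfies (3).

A test instruction is a gadget from one register to the next, by rules 2 and 3. An input instruction is a triangle with a gadget attached at one vertex. Consecutive instructions share only a register, so the treewidth is at most two. Each instruction uses $O(S)$ variables.

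Finally, the designated variable of gate $k$ is a new leaf that negates the amplified bit of test (a) in stage $k$. ∎

**Corollary 6** *Consider maintaining the beliefs of these networks to within less than $1/2-\varepsilon$, under changes to the observations.*

1. *Suppose a word RAM algorithm does so with polynomial preprocessing and time $t(n)$ per operation. Then the gate values of every circuit of size $S$ can be maintained under input changes with polynomial preprocessing and time $O(t(O(S^2)))$ per operation.*
2. *Every deterministic cell-probe structure with polylogarithmic worst-case update time needs $\tilde\Omega(\log^{3/2}n)$ probes per query.*

**Proof** Changing a circuit input is one update, and rounding one answer gives a gate value. This proves the first claim.

For the second, take an input bit for each position of the $N\times N$ grid, recording the parity of the number of points inserted there. Prefix parities along rows and then along columns compute all dominance parities with $O(N^2)$ gates. Theorem 5 gives a network with $O(N^4)$ variables. An insertion flips one stored bit and makes one update. A parity query is one belief query. Now apply (R2). ∎

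The true marginals of the same networks can be maintained to constant accuracy with $O(\log n)$ word operations. Before normalization, the cluster tree only adds and multiplies nonnegative numbers. Each term of an answer accumulates $O(n)$ rounding factors, and every nonzero intermediate value lies between $2^{-O(n)}$ and $2^{O(n)}$. Floating-point numbers with $O(\log n)$ bits therefore suffice.

## 5. Maintaining Tree-Reweighted Relaxations

The LP and TRW are convex problems, and they do not treat the two sides of a loop as independent. We obtain a fold from the local polytope instead.

### 5.1 Folding with a Frustrated Triangle

Let $T(p)=\min(2p,2-2p)$. We define a pairwise model $M_m(s)$ for $m\ge1$ and $s\in[0,1]$. It has binary variables $x_0,\dots,x_m$, and variables $a_k,b_k,c_k\in\{-1,0,1\}$ for $1\le k\le m$. Stage $k$ has five edges, which carry the constraints

$$a_k=b_k,\qquad b_k=c_k,\qquad c_k=-a_k,$$
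$$(x_{k-1},a_k)\notin\{(0,1),(1,-1)\},\qquad(a_k,x_k)\ne(0,1).$$

A pair of values that violates its edge's constraint has log-potential $-2$. State $1$ of $x_0$ has log-potential $2s-1$, and state $1$ of $x_k$ has log-potential $4^{-k}$ for $k\ge1$. All other log-potentials are zero.

The graph is a path with triangles attached. It has $4m+1$ vertices, $5m$ edges and treewidth two. For $\mu\in\mathcal L$, write $J(\mu)=\langle\theta,\mu\rangle$, $p_k=\mu_{x_k}(1)$ and $\delta_k=T(p_{k-1})-p_k$.

**Lemma 7** *Every $\mu\in\mathcal L$ satisfies*

$$s^2-J(\mu)\ \ge\ (p_0-s)^2+\sum_{k=1}^m4^{-k}\delta_k^2+4^{-m}p_m(1-p_m).\tag{4}$$

*If $s=j/2^m$ for an integer $j$, then $T^m(s)=j\bmod2$, and some $\mu\in\mathcal L$ with $p_0=s$ has $J(\mu)=s^2$.*

**Proof** Let $\xi_k$ be the total mass of violating pairs on the five edges of stage $k$. Write $\xi_k=\xi'+\xi''+\xi'''$ for the contributions of the triangle, the fourth edge and the fifth edge. With $\alpha_\pm=\mu_{a_k}(\pm1)$, the constraints give

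$$|\alpha_+-\alpha_-|\le\xi',\qquad \alpha_+\le p_{k-1}+\xi'',\qquad \alpha_-\le1-p_{k-1}+\xi'',\qquad p_k\le\alpha_++\alpha_-+\xi'''.$$

Since $\alpha_++\alpha_-=2\min(\alpha_+,\alpha_-)+|\alpha_+-\alpha_-|$, we obtain

$$p_k\le T(p_{k-1})+2\xi_k.\tag{5}$$

Let $\varphi(p)=p(1-p)$ and $\psi(p)=p+\varphi(p)=2p-p^2$. Then $\psi(T(p))=4\varphi(p)$. Put

$$\Delta_k=\psi(T(p_{k-1}))-\psi(p_k)=4\varphi(p_{k-1})-\varphi(p_k)-p_k.$$

The terms in $\varphi$ telescope in $\sum_k4^{-k}\Delta_k$. Using $(2s-1)p_0+\varphi(p_0)=s^2-(p_0-s)^2$, we get

$$s^2-J(\mu)=(p_0-s)^2+\sum_{k=1}^m\bigl(4^{-k}\Delta_k+2\xi_k\bigr)+4^{-m}\varphi(p_m).\tag{6}$$

Note that $\Delta_k=\delta_k(2-T(p_{k-1})-p_k)$. If $\delta_k\ge0$, this is at least $\delta_k^2$. If $\delta_k<0$, then $4^{-k}\Delta_k\ge-|\delta_k|/2$, while $2\xi_k\ge|\delta_k|$ by (5). In both cases the $k$th summand of (6) is at least $4^{-k}\delta_k^2$. This proves (4).

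Now let $s=j/2^m$. The map $T$ sends $s$ to $j'/2^{m-1}$, where $j'\in\{j,2^m-j\}$ has the parity of $j$. By induction, $T^m(s)=j\bmod2$.

Take $p_k=T^k(s)$, and give each of $a_k,b_k,c_k$ mass $p_k/2$ at both $1$ and $-1$. The triangle edges can be coupled without violations because this distribution is symmetric. So can the fourth edge, because $p_k/2=\min(p_{k-1},1-p_{k-1})$. On the fifth edge, set $x_k=1$ exactly when $a_k\ne0$. Every term on the right of (6) then vanishes. ∎

**Theorem 8** *There are arbitrarily large pairwise models with $n$ variables, at most three states per variable, and treewidth two, on which updating one unary factor and answering any one of the following queries takes $\Omega(n)$ real RAM operations. The bound holds in the randomized, amortized sense of Theorem 4, for any fixed $0<\varepsilon\le1/10$.*

1. *Estimate one pseudo-marginal of some optimal LP solution to within less than $1/2$.*
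2. *Compute the exact LP value.*
3. *Estimate one pseudo-marginal of some optimal TRW solution to within less than $1/2-\varepsilon$.*

*The log-potentials lie in $[-2,1]$ in the first two cases and have magnitude $2^{O(n)}$ in the third.*

**Proof** Use $M_m(s)$, and update the factor on $x_0$. In each case we recover a parity with $O(1)$ further operations and apply Lemma 2.

For the first query, let $s=j/2^m$. By Lemma 7, every optimum has $p_0=s$ and all $\delta_k=0$. Hence $p_m=j\bmod2$.

For the second, let $s=j/2^{m+1}$. If $j$ is even, the value is $s^2$. If $j$ is odd, then $T^m(s)=1/2$, so the right side of (4) cannot vanish and the value is less than $s^2$. Comparing the value with $s^2$ gives the parity.

For the third, let $s=j/2^m$ and multiply all log-potentials by $\beta=11m(m+1)^24^m/\varepsilon^2$. The entropy terms of (1) vary over a range of at most $(9m+1)\ln3<11m$. Every TRW optimum therefore has $s^2-J(\mu)\le\gamma$, where $\gamma=11m/\beta$. By (4), $|p_0-s|\le\sqrt\gamma$ and $|\delta_k|\le2^k\sqrt\gamma$. Since $T$ is $2$-Lipschitz,

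$$|p_m-T^m(s)|\le2^m|p_0-s|+\sum_{k=1}^m2^{m-k}|\delta_k|\le(m+1)2^m\sqrt\gamma=\varepsilon.$$

Rounding the answer gives $j\bmod2$. ∎

For the LP, three states are necessary. The local polytope of a binary pairwise model has half-integral vertices (Padberg, 1989). Regard the values $0,\frac12,1$ of $\mu_v(1)$ as three states, and score each edge by its best coupling. The LP becomes an exact MAP problem on the same graph, to which the cluster tree applies.

### 5.2 Updates with Small Integer Potentials

Lemma 7 also lets us hold a pseudo-marginal at a chosen fractional value. Let $N=2^m$, and let $s\in[0,1]$ be a multiple of $1/N$. To *pin* a binary variable at $s$ with strength $K$, attach a copy of $M_m(s)$ with that variable as $x_0$, and multiply the copy's log-potentials by $K$.

If the variable has pseudo-marginal $p$, the pin contributes at most $Ks^2-K(p-s)^2$ to the objective. It can contribute $Ks^2$ when $p=s$. Moving a pin takes one update. We use two movable pins to hold the coordinates of a dominance query.

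**Theorem 9** *Consider pairwise models with $n$ variables, at most three states per variable, treewidth two, and integer log-potentials of magnitude $n^{O(1)}$. Suppose a deterministic cell-probe structure supports updates to unary factors and reports the LP value, or the TRW value, to within $1$. Then its worst-case time per operation is $\Omega((\log n/\log\log n)^2)$.*

**Proof** We reduce from weighted dominance counting. Let $N$ be the least power of two exceeding the side of the grid. Let $z_{ij}\ge0$ be the current weight at $(i,j)$, and let the integer $Z=N^{O(1)}$ bound the total weight. Put $G=NZ$ and $K=16G^2$. All pins have strength $K$, and we write $p_x=\mu_x(1)$ for a binary variable $x$.

*Construction.* Take binary variables $u$ and $v$, pinned at $a/N$ and $b/N$. For each position $(i,j)$, add the following.

* A binary variable $y_{ij}$, whose state $1$ has log-potential $-Nz_{ij}$.
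* A binary variable $r$ pinned at $i/N$, and a variable $c\in\{0,1,2\}$ adjacent to $r$, $u$ and $y_{ij}$. The pairs $(c,r)=(0,1)$, $(c,u)=(1,0)$ and $(c,y_{ij})=(2,0)$ have log-potential $-G$.
* Two further variables defined in the same way, with $v$ and $j$ in place of $u$ and $i$.

Unspecified log-potentials are zero. The graph consists of parallel paths from $u$ to $v$, with pendant edges and pins attached at single vertices. It has treewidth two and $O(N^2\log N)$ variables. All log-potentials are integers because $N^2$ divides $K$.

If the three penalized pairs at $c$ have total mass $\xi$, then summing over the states of $c$ gives

$$1\le(1-p_r)+p_u+p_{y_{ij}}+\xi.\tag{7}$$

Conversely, suppose $p_{y_{ij}}\ge p_r-p_u$. Then we can choose the three masses of $c$ to be at most $1-p_r$, $p_u$ and $p_{y_{ij}}$ respectively, and couple each edge without penalty.

*The LP value.* Define

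$$\Phi(a,b)=\sum_{i,j}z_{ij}\max(0,\,i-a,\,j-b).$$

Let $C$ be the sum of $Ks^2$ over all pins. It is an integer determined by $a$ and $b$.

Satisfying every pin exactly and taking $Np_{y_{ij}}=\max(0,i-a,j-b)$ gives objective value $C-\Phi(a,b)$. For an arbitrary $\mu\in\mathcal L$, let $\eta$ be the largest deviation of a pinned variable from its target, and let $\xi$ be the total penalized mass outside the pins. By (7) and its counterpart for $v$,

$$Np_{y_{ij}}\ge\max(0,i-a,j-b)-N(2\eta+\xi).$$

The objective is therefore at most

$$C-K\eta^2-\Phi(a,b)+G(2\eta+\xi)-G\xi\ \le\ C-\Phi(a,b)+\frac{G^2}{K}.$$

Thus the LP value is within $1/16$ of the integer $C-\Phi(a,b)$.

*The reduction.* Multiply all log-potentials by $\beta=20(|V|+|E|)$. Divide the reported LP or TRW value by $\beta$. The result differs from $C-\Phi(a,b)$ by at most $1/16+(\ln3)/20+1/\beta<1/2$, so rounding recovers $\Phi(a,b)$.

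The difference $\Phi(a,b)-\Phi(a+1,b+1)$ is the weight of the points not dominated by $(a,b)$. We store the total weight and the $z_{ij}$ separately. An insertion then takes one update, and a dominance query takes four updates and two value queries. The query keeps the effects of its updates in private memory, which is free in the cell-probe model, and discards them afterwards.

Worst-case time $t$ per operation thus gives dominance counting with update and query time $O(t)$. If $t>\log^2n$ there is nothing to prove. Otherwise (R1) gives the bound. ∎

## 6. Conclusion

We have shown that the $O(\log n)$ bounds of the cluster tree do not extend to belief propagation, the LP relaxation or tree-reweighted inference, by that data structure or any other. On a real RAM without the floor function, rerunning belief propagation is asymptotically optimal for some networks on which exact inference is exponentially cheaper to update. With word-sized parameters, a smaller separation holds in the cell-probe model.

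Several questions remain. We have not proved a polynomial lower bound for word-sized updates. By Corollary 6, any such bound for dynamic circuit evaluation would carry over to belief propagation. Our TRW bounds use log-potentials that grow with $n$, so the case of uniformly bounded log-potentials is open. We have also not treated generalized belief propagation, which becomes exact on our models when its regions form a junction tree.

Finally, our networks are exponentially sensitive to their parameters. It would be useful to know how weak a stability assumption suffices for a cluster tree to maintain beliefs in polylogarithmic time.
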